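\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\usepackage{hyperref}
\SetArgSty{textnormal}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bigo}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\title{Hierarchical $\cF$-Clustering: A Short Proof of the Approximation Theorem via Balanced Separators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In \textsc{Hierarchical $\cF$-Clustering} one cuts a graph recursively until every piece belongs to a class $\cF$, and pays according to Dasgupta's objective. Szyfelbein and Dereniowski proved that this problem has an $\bigo(\alpha(n)+\beta(n))$-approximation. Here $\alpha(n)$ is the loss in rounding a covering LP that describes $\cF$, and $\beta(n)=\bigo(\log n)$ is the loss in rounding a spreading-metric LP for separators with terminals.

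We give a short proof of their theorem, based on the fact that at most one component of a graph can carry more than half of its weight. In every cluster we take the cheaper of two cuts: an ordinary balanced separator, and a threshold rounding of an LP that looks for one heavy component in $\cF$. A geometric series then bounds the total cost. The proof needs neither a relaxation of the whole hierarchy nor separators with terminals. Since it accepts any separator algorithm, it also improves the ratio to $\bigo(\alpha(n)+\sqrt{\log n})$. For clustering into trees, one further exchange argument improves $\bigo(\log n\cdot\log\log n)$ to $\bigo(\sqrt{\log n})$.
\end{abstract}

\noindent
\textbf{Keywords:} Hierarchical $\cF$-Clustering, Balanced Separator, Threshold Rounding, Approximation Algorithms.

\section{Introduction}

A hierarchical clustering of a graph is built by deleting some edges and recursing on the resulting components, called \emph{clusters}. In the objective of Dasgupta~\cite{Das}, each deleted edge is charged its cost times the size of the cluster from which it is deleted. Classically, the recursion ends at single vertices.

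Szyfelbein and Dereniowski~\cite{SD} introduced \textsc{Hierarchical $\cF$-Clustering} (\textsc{HC-$\cF$}), in which the recursion may end at any member of a class $\cF$. Their main theorem~\cite[Theorem~5.1]{SD} concerns \emph{$\alpha(n)$-well-behaved} classes, which are described by covering constraints that can be rounded with loss $\alpha(n)$. For every such class it gives an $\bigo(\alpha(n)+\beta(n))$-approximation, where $\beta(n)$ is the loss in rounding an LP for separators with terminals. The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Motivations and applications}

Stopping early is natural when the bottom clusters need only be homogeneous or easy to process. The two examples studied in~\cite{SD} are the class $\cD_d$ of clusters of diameter at most $d$ and the class $\cT$ of trees, for which the ratios obtained there are $\bigo(\log n)$ and $\bigo(\log n\cdot\log\log n)$, respectively. The classical problem has an $\bigo(\sqrt{\log n})$-approximation~\cite{CC,CKMM}, which the general theorem does not recover, because it ties the separators to an LP. A proof that treats separators independently of $\cF$ removes this discrepancy.

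\subsection{Our results and techniques}

We show that any bicriteria $\gamma(n)$-approximation for ordinary balanced separators yields a
\[
    6\cdot\max\{\gamma(n),\,8\alpha(n)+8\}
\]
approximation for \textsc{HC-$\cF$}, for every $\alpha(n)$-well-behaved class $\cF$ (Theorem~\ref{thm:main}). Taking $\gamma=\beta$ gives the theorem of~\cite{SD}. One may also take $\gamma(n)=\bigo(\sqrt{\log n})$. Unlike~\cite{SD}, we do not require the vertex weights to be polynomially bounded.

The original proof encodes the whole hierarchy in one LP, with a layer of covering and spreading constraints for each possible cluster weight. The solution is partially rounded and then restricted to individual clusters and layers. Within a cluster, some vertices have to meet their covering constraints, while the others have to end up in light components. The second group is the reason for introducing separators with terminals, for which the region-growing analysis of~\cite{ENRS} is redone.

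We avoid handling the two groups together. Consider a cheapest edge set whose removal from a cluster leaves every component either in $\cF$ or with at most half of the weight. There are two cases.
\begin{itemize}
    \item No component has more than half of the weight. Then the set is an ordinary balanced separator, and $\cF$ plays no role.
    \item Some component has more than half of the weight, and so lies in $\cF$. Then all the others are light automatically, and separators play no role. It is enough to cut off a constant fraction of the weight into members of $\cF$, which is done by thresholding a small LP.
\end{itemize}
We compute one cut for each case, keep the cheaper one, and recurse. The analysis consists of Lemmas~\ref{lem:round}, \ref{lem:split} and~\ref{lem:recursion}; the only outside tool they use is the ellipsoid method. Section~\ref{sec:apply} and the appendix are needed only for the applications. There we recover the $\bigo(\log n)$ ratio for $\cD_d$ and obtain $\bigo(\sqrt{\log n})$ for $\cT$.

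\subsection{Related Work}

\paragraph{\textsc{Hierarchical Clustering}}
Dasgupta~\cite{Das} proved a ratio of $\bigo(\log^{3/2}n)$ for recursive sparsest cut. Roy and Pokutta~\cite{RP} obtained $\bigo(\log n)$ by linear programming. Charikar and Chatziafratis~\cite{CC} and Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM} obtained $\bigo(\sqrt{\log n})$. Our Lemma~\ref{lem:recursion} adapts their arguments: comparing a cluster with the optimal tree truncated at half of the cluster's size comes from~\cite{CC}, and charging edge by edge comes from~\cite{CKMM}. For singleton leaves and general demands, Szyfelbein and Dereniowski~\cite[Theorem~4.7]{SD2} give the same reduction to a bicriteria flat problem, with the same constant. What we add is the solution of the flat problem for a class $\cF$.

\paragraph{\textsc{Balanced Partitioning}}
Bicriteria $\bigo(\log n)$-approximations for balanced separators are due to Leighton and Rao~\cite{LR} and to Even, Naor, Rao and Schieber~\cite{ENRS}. Arora, Rao and Vazirani~\cite{ARV} improved the ratio to $\bigo(\sqrt{\log n})$. Our case distinction is similar in spirit to one used in parameterized algorithms, where a graph either has a small cut with two large sides or keeps one dominant part after every small cut; see, e.g.,~\cite{AKL}.

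\paragraph{Threshold Rounding}
Keeping the requirements that an LP serves above a threshold, and scaling the solution up to serve them fully, is a standard device for prize-collecting problems~\cite{BGSW}. Both this step and our constraints~\eqref{eq:cover} also appear in~\cite{SD}. Choosing the threshold at random to get a cheap boundary is the textbook rounding of the minimum cut LP.

\section{Preliminaries}

The input is a connected graph $G=(V,E)$ on $n$ vertices, with edge costs $c\colon E\to\mathbb{N}$ and vertex weights $w\colon V\to\mathbb{N}^+$. Functions and vectors are extended to sets by summation. For a subgraph $H$ we put $w(H)=w(V(H))$, and $\delta_H(X)$ is the set of edges of $H$ with exactly one endpoint in $X$. We write $c\cdot y=\sum_e c(e)y_e$. All approximation ratios are at least $1$ and nondecreasing in $n$, so they remain valid on subgraphs. We often omit their argument.

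As in~\cite{SD}, the class $\cF$ contains the single vertices, is closed under taking connected subgraphs, and can be recognized in polynomial time. Membership may depend on additional input, such as a metric on $V$.

An \emph{$\cF$-clustering tree} is a rooted tree $T$ whose nodes are connected subgraphs of $G$, with root $G$ and all leaves in $\cF$. Each internal node $H$ has a set $S_H\subseteq E(H)$, and its children are the components of $H\setminus S_H$.\footnote{Thus an edge may be deleted without separating its endpoints. The preliminaries of~\cite{SD} call clusters induced subgraphs, but the introduction, Figure~1 and the algorithm of that paper use the definition given here.} The cost of the tree is
\[
    \cost(T)=\sum_{H\text{ internal}} w(H)\cdot c(S_H).
\]

\subsection{Problem definitions}

Let $H$ be a connected subgraph of $G$. A set $S\subseteq E(H)$ is a \emph{$\rho$-separator} if every component of $H\setminus S$ has weight at most $\rho\, w(H)$. It is a \emph{$\rho$-split} if every component of $H\setminus S$ has weight at most $\rho\, w(H)$ or belongs to $\cF$. Let $\sigma_{\cF}(H)$ be the minimum cost of a $\frac12$-split; one exists, namely $E(H)$. We consider three problems, and all approximation algorithms run in polynomial time.
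\begin{itemize}
    \item \textsc{HC-$\cF$}: find an $\cF$-clustering tree of $G$ of minimum cost. This cost is denoted by $\OPT$.
    \item \textsc{Separator}: the input is a graph $H$ that has a $\frac12$-separator, that is, has no vertex heavier than $w(H)/2$. A \emph{$\gamma$-approximation} returns a $\frac23$-separator whose cost is at most $\gamma$ times that of a cheapest $\frac12$-separator.
    \item \textsc{$\cF$-Split}: a \emph{$\kappa$-approximation} returns a $\frac23$-split of $H$ of cost at most $\kappa\,\sigma_{\cF}(H)$.
\end{itemize}

The parameter $\beta(n)$ in the theorem of~\cite{SD} is defined by the following hypothesis. There is a polynomial-time algorithm that receives terminals $X\subseteq V(H)$ and edge lengths $y\ge0$ whose shortest-path distances satisfy
\begin{equation}\label{eq:spread}
    \sum_{u\in U}w(u)\,\dist_y(v,u)\ge w(U)-w(H)/2\qquad\forall\, U\subseteq V(H),\ v\in U\cap X.
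\end{equation}
It deletes edges of cost at most $\beta(n)\,c\cdot y$ so that each component containing a terminal has weight at most $\frac23w(H)$. We use this hypothesis only through its case $X=V(H)$.

\begin{observation}\label{obs:beta}
Such an algorithm gives a $\beta(n)$-approximation for \textsc{Separator}.
\end{observation}
\begin{proof}
Minimize $c\cdot y$ subject to~\eqref{eq:spread} with $X=V(H)$, and round. This is the LP of~\cite{ENRS}. It is solvable in polynomial time, since for fixed $v$ the most violated constraint has $U=\{u:\dist_y(v,u)<1\}$. The indicator vector of any $\frac12$-separator is feasible, since it puts all vertices outside the component of $v$ at distance at least $1$ from $v$.
\end{proof}

\section{Well-behaved graph classes}

We recall the definition from~\cite{SD}. For each connected subgraph $H$, every vertex $v\in V(H)$ has a family $\cR_v$ of subsets of $E(H)$. The \emph{predicate} $p_{\cF}(v)$ holds in $H\setminus S$ if and only if $S$ meets every member of $\cR_v$. In particular, deleting further edges preserves it. The fractional ways of enforcing the predicate on a set $X\subseteq V(H)$ form the polyhedron
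\[
    P(X)=\{y\in\mathbb{R}_{\ge0}^{E(H)} : y(R)\ge1\text{ for all }v\in X,\ R\in\cR_v\}.
\]
The class $\cF$ is \emph{$\alpha(n)$-well-behaved} if the families can be chosen so that the following conditions hold.\footnote{The definition of a predicate in~\cite{SD} spells out only the ``if'' direction of (W1), but the proof there uses the componentwise equivalence (Lemmas~4.2 and~5.2). Upper bounds $y_e\le1$ in $P(X)$ would make no difference: replacing $y_e$ by $\min\{y_e,1\}$ does not change which covering constraints hold and does not increase the cost.}
\begin{enumerate}
    \item[(W1)] A component of $H\setminus S$ belongs to $\cF$ if and only if $p_{\cF}$ holds in $H\setminus S$ at all of its vertices.
    \item[(W2)] $P(X)$ has a polynomial-time separation oracle.
    \item[(W3)] Given $X$ and $y\in P(X)$, one can find in polynomial time a set $S$ with $c(S)\le\alpha(n)\,c\cdot y$ such that $p_{\cF}$ holds in $H\setminus S$ at all vertices of $X$.
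\end{enumerate}

\section{General algorithmic framework for splitting a cluster}

In this section we approximate \textsc{$\cF$-Split}. Fix an $\alpha$-well-behaved class $\cF$ and a connected subgraph $H$.

\subsection{LP relaxation for a heavy component}

The program below looks for a component in $\cF$ with at least half of the weight. The variable $x_v$ says that $v$ lies in this component, and $y_e$ says that $e$ is deleted. All variables range over $[0,1]$.
\begin{align}
    \min\quad & c\cdot y \notag\\
    \text{subject to}\quad & \textstyle\sum_{v\in V(H)} w(v)\,x_v\ge w(H)/2, \label{eq:heavy}\\
    & y_{uv}\ge |x_u-x_v| && \forall\, uv\in E(H), \label{eq:boundary}\\
    & y(R)\ge x_v && \forall\, v\in V(H),\ R\in\cR_v. \label{eq:cover}
\end{align}
The all-ones point is feasible, by (W1) with $S=E(H)$. To separate~\eqref{eq:cover} at a vertex with $x_v>0$, apply the oracle for $P(\{v\})$ to $y/x_v$. Hence the ellipsoid method solves the program in polynomial time. Let $\lambda$ be its optimal value.

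\begin{lemma}\label{lem:round}
A $\frac23$-split of $H$ of cost at most $(8\alpha+8)\lambda$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $(x,y)$ be an optimal solution, and consider the sets $X_\theta=\{v:x_v\ge\theta\}$ for $\theta\in[\frac18,\frac14]$. If $\theta$ is uniformly random, then an edge $uv$ lies in $\delta_H(X_\theta)$ with probability at most $8|x_u-x_v|\le 8y_{uv}$. There are at most $n+1$ different sets $X_\theta$, so by trying them all we find one, $X$, with $c(\delta_H(X))\le8\lambda$.

Since $x_v\ge\frac18$ on $X$, constraints~\eqref{eq:cover} give $8y\in P(X)$. By (W3) we find a set $S'$ of cost at most $8\alpha\lambda$ whose deletion enforces the predicate on $X$. We return $S=\delta_H(X)\cup S'$.

Each component of $H\setminus S$ lies inside $X$ or is disjoint from it. Those inside $X$ belong to $\cF$ by (W1). For the others, note that $x_v<\frac14$ outside $X$, so by~\eqref{eq:heavy},
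\[
    \tfrac34\, w(V(H)\setminus X)\le\sum_{v\in V(H)}w(v)(1-x_v)\le\tfrac12\,w(H).
\]
Hence their total weight is at most $\frac23w(H)$.
\end{proof}

\subsection{Taking the cheaper of two cuts}

\begin{lemma}\label{lem:split}
If \textsc{Separator} has a $\gamma$-approximation, then \textsc{$\cF$-Split} has a $\max\{\gamma,8\alpha+8\}$-approximation.
\end{lemma}
\begin{proof}
Compute the split of Lemma~\ref{lem:round}. If $H$ has a $\frac12$-separator, also run the \textsc{Separator} algorithm, whose output is a $\frac23$-split as well. Return the cheaper set.

Let $S^*$ be a $\frac12$-split of cost $\sigma_{\cF}(H)$. If $S^*$ is a $\frac12$-separator, then the second set costs at most $\gamma\, c(S^*)$. Otherwise $H\setminus S^*$ has a component $K$ with $w(K)>w(H)/2$, and therefore $K\in\cF$. Let $x$ and $y$ be the indicator vectors of $V(K)$ and $S^*$. They satisfy~\eqref{eq:heavy} by the choice of $K$, \eqref{eq:boundary} because $\delta_H(V(K))\subseteq S^*$, and~\eqref{eq:cover} by (W1). Thus $\lambda\le c(S^*)$, and the first set costs at most $(8\alpha+8)\,c(S^*)$.
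\end{proof}

\section{The Algorithm}

The clustering tree is obtained by calling Algorithm~\ref{alg:main} on $G$.

\medskip
\begin{algorithm}[H]
\caption{\textsc{Cluster}$(H)$}\label{alg:main}
\DontPrintSemicolon
\KwIn{A connected subgraph $H$ of $G$}
\KwOut{An $\cF$-clustering tree with root $H$}
\lIf{$H\in\cF$}{\Return{the single node $H$}}
$S_H\gets$ the $\frac23$-split of $H$ returned by a $\kappa$-approximation for \textsc{$\cF$-Split}\;
\Return{the root $H$ with a subtree \textsc{Cluster}$(A)$ for each component $A$ of $H\setminus S_H$}\;
\end{algorithm}

\begin{lemma}\label{lem:recursion}
Algorithm~\ref{alg:main} runs in polynomial time and returns an $\cF$-clustering tree $T$ with $\cost(T)\le6\kappa\cdot\OPT$.
\end{lemma}
\begin{proof}
An internal node of $T$ is not in $\cF$, so unless it is the root, it has at most $\frac23$ of the weight of its parent. In particular it has fewer vertices, and the depth of $T$ is at most $n$. Nodes of equal depth are vertex-disjoint, so the running time is polynomial.

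Fix an optimal tree $T^*$. Let $\ell(e)$ be the weight of the node at which $T^*$ deletes the edge $e$, and let $\ell(e)=0$ if $e$ is never deleted. Then $\OPT=\sum_e c(e)\ell(e)$.

Let $H$ be an internal node of $T$, and let $L=\{e\in E:\ell(e)>w(H)/2\}$. Deleting $L$ from $G$ amounts to following $T^*$ downwards from the root until each branch reaches a leaf or a node of weight at most $w(H)/2$. So every component of $G\setminus L$ is in $\cF$ or has weight at most $w(H)/2$. Both properties pass to connected subgraphs. Hence $L\cap E(H)$ is a $\frac12$-split of $H$, and $c(S_H)\le\kappa\,c(L\cap E(H))$. Multiplying by $w(H)$ and summing over $H$ gives
\[
    \cost(T)\le\kappa\sum_{e\in E}c(e)\sum_{\substack{H\text{ internal in }T\\ e\in E(H),\ w(H)<2\ell(e)}}w(H).
\]
The internal nodes containing $e$ form a path from the root, along which each weight is at most $\frac23$ of the previous one. The inner sum is therefore at most $2\ell(e)\sum_{i\ge0}(2/3)^i=6\ell(e)$.
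\end{proof}

\begin{theorem}\label{thm:main}
Let $\cF$ be $\alpha(n)$-well-behaved, and suppose that \textsc{Separator} has a $\gamma(n)$-approximation. Then \textsc{HC-$\cF$} can be approximated in polynomial time within $6\max\{\gamma(n),8\alpha(n)+8\}$. In particular, it can be approximated within $\bigo(\alpha(n)+\beta(n))$.
\end{theorem}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:split} and~\ref{lem:recursion}. By Observation~\ref{obs:beta} we may take $\gamma=\beta$.
\end{proof}

\section{Applying the framework}\label{sec:apply}

The algorithm of~\cite{ARV} gives $\gamma(n)=\bigo(\sqrt{\log n})$; Appendix~\ref{app:sep} contains the routine conversion to our vertex weights and balance constants. That algorithm is randomized, so the ratios that rely on it hold with high probability. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:general}
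For every $\alpha(n)$-well-behaved class $\cF$, \textsc{HC-$\cF$} has an $\bigo(\alpha(n)+\sqrt{\log n})$-approximation.
\end{corollary}

\subsection{Bounded diameter graphs}

Given a metric $\dist$ on $V$, the class $\cD_d$ consists of the connected subgraphs in which $\dist(u,v)\le d$ for all vertices $u,v$. Following~\cite{SD}, we use multicut rounding.

\begin{theorem}[Garg, Vazirani and Yannakakis~\cite{GVY}]\label{thm:gvy}
Suppose we are given $k$ vertex pairs and edge lengths $y\ge0$ under which every path joining a pair has length at least $1$. Then an edge set of cost $\bigo(\log(k+1))\,c\cdot y$ that disconnects all the pairs can be found in polynomial time.
\end{theorem}

\begin{corollary}
\textsc{HC-$\cD_d$} has an $\bigo(\log n)$-approximation.
\end{corollary}
\begin{proof}
Let $\cR_v$ consist of the paths in $H$ from $v$ to vertices $u$ with $\dist(u,v)>d$. Then (W1) holds by definition, (W2) is a shortest-path computation, and Theorem~\ref{thm:gvy} with $k\le n^2$ gives (W3) with $\alpha(n)=\bigo(\log n)$. Apply Corollary~\ref{cor:general}.
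\end{proof}

\subsection{Trees}

For trees no feedback set algorithm is needed, because one spanning tree can decide which edges to keep. Let $M$ be the edge set of a maximum-cost spanning tree of a cluster $H$. Let $\cT_M$ be the class of connected subgraphs of $H$ all of whose edges lie in $M$.

This class is $1$-well-behaved. Let $\cR_v$ consist of the singletons $\{e\}$ with $e\notin M$ incident to $v$, so that (W1) and (W2) are immediate. For (W3), delete all edges outside $M$ that have an endpoint in $X$; each of them has $y_e\ge1$.

\begin{lemma}\label{lem:tree}
$\sigma_{\cT_M}(H)\le2\sigma_{\cT}(H)$.
\end{lemma}
\begin{proof}
Let $S$ be a cheapest $\frac12$-split for $\cT$. If $S$ is a $\frac12$-separator, then it is also a $\frac12$-split for $\cT_M$. Otherwise exactly one component $K$ of $H\setminus S$ is heavier than $w(H)/2$, and $K$ is a tree. Then $S\cup(E(K)\setminus M)$ is a $\frac12$-split for $\cT_M$, so it suffices to show that $c(E(K)\setminus M)\le c(S)$.

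Let $M_0$ be the set of edges of $M$ with no endpoint in $K$. Since $E(K)\cup M_0$ is a forest, its cost is at most $c(M)$. Every edge of $M\setminus M_0$ lies in $E(K)$ or in $S$. Hence
\[
    c(E(K))\le c(M\setminus M_0)\le c(E(K)\cap M)+c(S).\qedhere
\]
\end{proof}

\begin{corollary}
\textsc{HC-$\cT$} has an $\bigo(\sqrt{\log n})$-approximation.
\end{corollary}
\begin{proof}
Given a cluster $H$, compute $M$ and apply Lemma~\ref{lem:split} to $\cT_M$. As $\cT_M\subseteq\cT$, the result is a $\frac23$-split for $\cT$. By Lemma~\ref{lem:tree} it costs at most $2\max\{\gamma,16\}\,\sigma_{\cT}(H)$. Lemma~\ref{lem:recursion}, which does not require a well-behaved class, gives the ratio $12\max\{\gamma,16\}=\bigo(\sqrt{\log n})$.
\end{proof}

\section{Conclusions}

The approximation theorem for \textsc{HC-$\cF$} follows from a case distinction on the heaviest component, a threshold rounding and a geometric series. Separators enter only as a black box, so any better algorithm for them carries over to Theorem~\ref{thm:main} and to \textsc{HC-$\cT$}. We have not revisited the hardness results of~\cite{SD}, which exclude constant ratios for $\cT$ and $\cD_d$ under the Small Set Expansion Hypothesis. For $\cD_d$, multicut rounding is now the only step that loses more than $\bigo(\sqrt{\log n})$.

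\appendix

\section{Separators from edge expansion}\label{app:sep}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It derives $\gamma(n)=\bigo(\sqrt{\log n})$ from the following result, by the peeling argument of Leighton and Rao~\cite{LR}.

\begin{theorem}[Arora, Rao and Vazirani~\cite{ARV}]\label{thm:arv}
There is a randomized polynomial-time algorithm that, given a graph on $N\ge2$ vertices with nonnegative edge costs, finds with high probability a cut $(A,\bar A)$ whose expansion $c(\delta(A))/\min\{|A|,|\bar A|\}$ is within a factor $\bigo(\sqrt{\log N})$ of the minimum.
\end{theorem}

The theorem extends to the \emph{$\mu$-expansion} $c(\delta(A))/\min\{\mu(A),\mu(\bar A)\}$, for positive integer vertex weights $\mu$ of total $N$. To see this, attach $\mu(v)-1$ pendant vertices to each vertex $v$, using edges so expensive that no cut within the approximation guarantee contains one.

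\begin{lemma}
\textsc{Separator} has an $\bigo(\sqrt{\log n})$-approximation.
\end{lemma}
\begin{proof}
Let $W=w(H)$, and let $S^*$ be a cheapest $\frac12$-separator of $H$. Put $\mu(v)=\lceil n\,w(v)/W\rceil$. Then $\mu(V(H))\le2n$, so $\mu$-expansion can be approximated within $\phi=\bigo(\sqrt{\log n})$ on subgraphs of $H$.

Start with $U=V(H)$. While $w(U)>\frac23W$, which forces $|U|\ge2$, find a $\phi$-approximate cut $(A,U\setminus A)$ of $H[U]$, with the sides named so that $w(A)\le w(U\setminus A)$. Delete its edges and replace $U$ by $U\setminus A$. Each set $A$ has weight at most $W/2$, so the deleted edges form a $\frac23$-separator.

Consider one iteration. Every component of $H[U]\setminus S^*$ has weight at most $W/2$. Collect these components, heaviest first, until their union $B$ has weight at least $W/6$. Then $w(B)\le W/2$, and so $w(U\setminus B)\ge W/6$. Both $B$ and $U\setminus B$ thus have $\mu$-weight at least $n/6$, and all edges between them lie in $S^*$. It follows that
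\[
    c(\delta_{H[U]}(A))\le\phi\cdot\frac{6\,c(S^*)}{n}\cdot\mu(A).
\]
The sets $A$ from different iterations are disjoint, so the total cost is at most $12\phi\,c(S^*)$.
\end{proof}

\end{document}
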